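# When can a label-efficient two-sample test reuse its training labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test asks whether two groups of observations share a distribution. When group labels are expensive, the framework of Li et al. (2022) labels $n_t$ points from a pool of size $n$ and trains a classifier on them. It spends the rest of a budget $n_q$ on the points with the most extreme scores, then applies the Friedman–Rafsky (FR) permutation test to all $n_q$ points. The training labels are thus used twice, and we determine what this does to the Type I error. Contrary to the guarantee stated for the framework, the error can tend to one, even for the nearest-neighbor classifier. For classifiers whose level sets have VC dimension $V$, the excess over the nominal level is at most a constant times
$$\min\{1,\sqrt{\kappa n_t/n_q}\},\qquad \kappa=\min\{n_t,\;V\log(en/n_t)\}.$$
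A matching lower bound holds in every fixed dimension and for every continuous feature density, provided $2n_t\le n_q\le n/2$ and $\kappa$ exceeds a constant. Logistic regression avoids this worst case: it is asymptotically valid even when trained on a constant fraction of the budget. Finally, rerunning the query on permuted answers gives finite-sample validity at no cost in labels.

## 1 Introduction

Two-sample testing can be phrased as testing whether a feature $S$ is independent of a binary group label $Z$. A permutation test holds the features fixed, shuffles the labels, and compares the observed statistic with its shuffled values. It is valid when, under the null hypothesis, the labels are exchangeable given the features.

Li et al. (2022) study the case where features are cheap and labels are costly, as when smartphone measurements are validated against brain imaging. Their test has three stages. A classifier is trained on a uniformly labeled sample. A *bimodal query* then labels the points with the highest and lowest predicted probabilities. Last, the test of Friedman and Rafsky (1979) is applied to every labeled point, including the training points.

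Keeping the training points is natural, since their labels have been paid for. But these labels also decided which other features entered the test, so exchangeability is no longer automatic. We ask how many training labels can be reused in this way, and by which classifiers.

Theorem 4 of Li et al. (2022) asserts that the permutation test is always valid in their framework. Its proof argues that features and labels are independent within each stage, and concludes that they are independent in the pooled sample. This overlooks the dependence of second-stage *features* on first-stage *labels*. We show that the assertion is false and identify what holds in its place.

**Contributions.** We prove four results.

- With the nearest-neighbor classifier, uniform features on an interval, and any class imbalance, the Type I error tends to one (Theorem 1).
- We determine the worst-case excess Type I error up to constants, jointly in the training size, budget, pool size and VC dimension (Theorems 2 and 3). This is our main result. For unrestricted classifiers the threshold is $n_t\asymp\sqrt{n_q}$. For restricted ones, enlarging the *unlabeled* pool can destroy validity.
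- Logistic regression gives the correct asymptotic level even when $n_t$ is proportional to $n_q$ (Theorem 4). This agrees with the synthetic experiments of Li et al. (2022).
- A rerandomized calibration is valid for every classifier. When $\kappa=o(n_q)$, it still detects any deficit of cut edges that is linear in $n_q$ (Theorem 5).

**Related literature.** The pooled procedure also appears in the tutorial of Li et al. (2025). Li et al. (2024) obtain validity under active querying from a different, likelihood-ratio statistic that leaves out the initial training labels. Our counterexamples do not concern that test. Dette et al. (2026) give a graph-based statistic with a martingale structure for passively sampled data.

Worst-case inflation of a naive pooled test is a classical question for adaptive clinical trials (Proschan and Hunsberger, 1995; Graf and Bauer, 2011). There the second-stage sample size or allocation is adapted, and a standard remedy is to combine stagewise $p$-values (Bauer and Köhne, 1994). Here all sample sizes are fixed. The inflation arises because new points change the graph among the old ones.

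Farquhar et al. (2021) study the bias of risk estimates under active sampling. The principle that selection bias is controlled by the complexity of the selection is familiar from adaptive data analysis (Russo and Zou, 2016). Our upper bound applies this principle through chaining. We know of no earlier bounds on the resulting error for graph-based tests.

Calibrating a test by rerunning an adaptive design is an established idea. See Pocock and Simon (1975), Ham and Qiu (2022), and especially Nair and Janson (2023). Theorem 5(a) is an instance of it, and we claim no novelty for that principle.

## 2 Problem Statement

Let $(S_i,Z_i)_{i=1}^n$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, where $S_i$ has a density $p(s)$. Write $v=P(Z_i=1)\in(0,1)$ and $u=1-v$. The null hypothesis $H_0$ is that $S_i$ and $Z_i$ are independent. All features are observed, and $n_q$ labels may be queried, of which $n_t$ are used for training. We assume $1\le n_t<n_q\le n$ and $n_q\ge3$, and we set $m=n_q-n_t$.

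A *learner* $\mathcal A$ maps the training sample and an independent random seed to a score $f:\mathbb R^d\to[0,1]$. It has *dimension at most $V$* if its outputs lie in a class $\mathcal F$, fixed before the data are drawn, such that the sets
$$\{s:f(s)>a\},\qquad f\in\mathcal F,\ a\in\mathbb R,$$
have VC dimension at most $V$. We take $V\ge1$ and allow $V=\infty$. Logistic regression has dimension $d+1$.

Fix a level $\alpha\in(0,1)$. Let $\operatorname{Err}(\mathcal A)$ be the probability under $H_0$ that the pooled permutation test of Section 3 rejects. We will compare it with $\alpha$ in terms of
$$\kappa=\min\Big\{n_t,\ V\log\frac{en}{n_t}\Big\},\qquad \rho=\sqrt{\frac{\kappa\, n_t}{n_q}}.\tag{1}$$

## 3 The three-stage framework and its calibration

Since the pool is i.i.d., we may take the training set to be $T=\{1,\dots,n_t\}$. For the same reason, breaking ties by index is equivalent to breaking them at random.

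> **Algorithm 1** (Li et al., 2022)
>
> **First stage: training.** Query the labels in $T$ and run $\mathcal A$ to obtain $f$.
>
> **Second stage: bimodal query.** Sort the indices outside $T$ lexicographically by $(f(S_i),i)$. Let $Q$ consist of the first $\lceil m/2\rceil$ and the last $\lfloor m/2\rfloor$ of them. Query their labels.
>
> **Third stage: FR test.** Build the Euclidean minimum spanning tree (MST) $G_Q$ of the points indexed by $T\cup Q$. Let $R$ count its *cut edges*, those whose ends have different labels. Let $p_{\rm perm}$ be the fraction of permutations of the $n_q$ labels that give at most $R$ cut edges on $G_Q$. Reject if $p_{\rm perm}\le\alpha$.

We also consider a second calibration. Within each stage, make the queries in order of index. For $y\in\{0,1\}^{n_q}$, let $\Psi(y)$ be the cut-edge count obtained by running Algorithm 1 on the same pool and seed, with the $k$th query answered by $y_k$. If $\mathbf y$ is the sequence of actual answers, the *replay $p$-value* is
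$$p_{\rm rep}=\frac{1}{n_q!}\,\#\{\text{permutations }\pi:\ \Psi(\mathbf y\circ\pi)\le\Psi(\mathbf y)\}.$$
A replay retrains the classifier and may select points that were never labeled. Those points receive entries of $\mathbf y\circ\pi$, so the oracle is not called again.

## 4 Theoretical analysis of the three-stage framework

Section 4.1 isolates the part of the FR statistic that the query can bias. Sections 4.2–4.4 analyze $p_{\rm perm}$, and Section 4.5 analyzes $p_{\rm rep}$. Complete proofs are in the appendices.

### 4.1 The FR statistic after a bimodal query

Let $x_i=Z_i-v$, let $D_i$ be the degree of $i$ in $G_Q$, and let $N_0,N_1$ be the class counts in $T\cup Q$. Summing $\mathbf 1\{Z_i\ne Z_j\}=Z_i+Z_j-2Z_iZ_j$ over the edges gives
$$R=2uv(n_q-1)+(u-v)\sum_{i\in T\cup Q}D_ix_i-2\sum_{ij\in G_Q}x_ix_j.\tag{2}$$
The terms that contain only training labels sum to
$$B(Q)=(u-v)\sum_{i\in T}D_ix_i-2\sum_{ij\in G_Q,\ i,j\in T}x_ix_j.\tag{3}$$

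Every other nonconstant term contains a second-stage label and has mean zero under $H_0$. If $Q$ were chosen without looking at labels, $B(Q)$ would also have mean zero. However, second-stage points delete edges between training points and change their degrees, and the training labels decide where this happens.

### 4.2 A standard classifier whose Type I error tends to one

The permutation mean of $R$ is $2N_0N_1/n_q$. Under the null, the observed count can fall below it by a constant multiple of $n_q$.

**Theorem 1.** *Let $S$ be uniform on $[0,1]$, let $v\ne1/2$, and let $f(s)$ be the label of the training point nearest to $s$. Suppose $n_q\to\infty$, $n_t/n_q\to\tau\in(0,1)$ and $n_q\le\min(u,v)\,n$. Put*
$$\lambda_0=\frac{1-\tau}{2\tau u},\qquad\lambda_1=\frac{1-\tau}{2\tau v},\qquad \Lambda=\frac{(\lambda_1-\lambda_0)^2}{(1+\lambda_0)(1+\lambda_1)(2+\lambda_0+\lambda_1)}.$$
*Then, under $H_0$,*
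$$\frac{R-2N_0N_1/n_q}{n_q}\ \xrightarrow{P}\ -2\tau u^2v^2\Lambda<0,$$
*and $\operatorname{Err}(\mathcal A)\to1$ for every $\alpha\in(0,1)$.*

The bimodal query spends equal effort on the two predicted classes, so it samples more densely around minority training points. The edges between training points that survive therefore tend to join two majority points, and such edges are not cut. The proof is in Appendix B.

The drift can be too slow to notice in a small experiment. For $v=0.1$ and $\tau=2/3$, it is about $0.014\sqrt{n_q}$ permutation standard deviations.

### 4.3 The worst-case Type I error

**Theorem 2.** *There is a constant $C=C(d,v)$ such that, for every feature density and every learner of dimension at most $V$,*
$$|\operatorname{Err}(\mathcal A)-\alpha|\le C\rho.$$

The proof, in Appendix C, replaces the training labels by independent copies after the query has been made. This restores validity and moves the statistic by roughly $B(Q)$. Chaining shows that $B(Q)$ has order at most $\sqrt{\kappa n_t}$. An anti-concentration bound at scale $\sqrt{n_q}$ then limits the chance that the decision changes.

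**Theorem 3.** *Suppose $p(s)$ is bounded above and away from zero on some cube, as every continuous density is. There are positive constants $c,C,\kappa_0$, depending only on $d,v,\alpha$ and the density, with the following property. If $V\ge2$, $2n_t\le n_q\le n/2$ and $\kappa\ge\kappa_0$, then some learner of dimension at most $V$ has*
$$\operatorname{Err}(\mathcal A)\ge\max\{\alpha+c\min(1,\rho),\ 1-C/\rho\}.$$

The learner is built for this purpose. It finds small configurations of training points where an additional point changes the MST in a known way, whatever happens elsewhere. It divides them into about $\kappa$ groups and directs queries to the groups where this lowers $R$. The proof is in Appendix D.

In the range of Theorem 3, the two bounds give
$$\boxed{\ \sup_{\mathcal A\text{ of dimension}\le V}\operatorname{Err}(\mathcal A)-\alpha\ \asymp\ \min\left\{1,\ \frac{n_t}{\sqrt{n_q}},\ \sqrt{\frac{V n_t\log(en/n_t)}{n_q}}\right\}.\ }$$
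In this range, the pooled test is asymptotically valid for all such learners exactly when $\rho\to0$. Its worst-case error tends to one when $\rho\to\infty$.

**Remark 1.** The pool size matters. Fix $V\ge2$ and take $n_t\sim n_q/\log n_q$. With $n=2n_q$, every learner of dimension $V$ is asymptotically valid. With $n=n_q^2$, some are not.

**Remark 2.** Accurate probability estimates do not prevent the inflation. Let $\bar Z_T$ be the mean training label, and replace the score $f$ of Theorem 3 by $(1-1/n)\bar Z_T+f/n$. The query and the family of level sets are unchanged. Yet under $H_0$ the new score is uniformly within $O_P(n_t^{-1/2})$ of the true posterior $v$.

### 4.4 Type I error with logistic regression

Theorem 2 gives no guarantee when $n_t$ is proportional to $n_q$. Validity then depends on how the learner uses the labels.

**Theorem 4.** *Fix $d$, $v$ and a density with mean $\mu$ and finite second moment. Let $n\to\infty$ with $n_t/n\to\tau_1$ and $n_q/n\to\tau_2$, where $0<\tau_1<\tau_2<1$. Suppose $f(s)$ is a strictly increasing function of $\langle\hat\beta,s\rangle$ and that, under $H_0$,*
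$$\sqrt{n_t}\,\hat\beta=\Gamma L+o_P(1),\qquad L=\frac1{\sqrt{n_t}}\sum_{i\in T}(S_i-\mu)x_i,\tag{4}$$
*for a fixed invertible matrix $\Gamma$. Then $\operatorname{Err}(\mathcal A)\to\alpha$.*

For maximum-likelihood logistic regression with an intercept, (4) is the usual expansion of the slope, with $\Gamma=(uv\operatorname{Cov}S)^{-1}$ (see Hjort and Pollard, 1993).

Under the null, the fitted direction stays random and depends on the training labels. The linear part of (2) could correlate with it. The correlation vanishes because the degrees of an MST average to two in every fixed region. The proof is in Appendix E.

### 4.5 Type I error and power of the replay calibration

**Theorem 5.** *(a) Under $H_0$, $P(p_{\rm rep}\le\alpha)\le\alpha$ for every learner and all sample sizes.*

*(b) Let the learner have dimension at most $V$, and let $2/n_q\le\varepsilon\le1$. Whenever the observed data satisfy $R\le 2N_0N_1/n_q-\varepsilon n_q$,*
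$$p_{\rm rep}\le(n_q+1)\exp(C\kappa-c\,\varepsilon^2n_q),$$
*where $C=C(d,\varepsilon)$ and $c=c(d)>0$.*

A linear deficit of cut edges is the signal that the bimodal query was designed to enlarge. Replay detects it whenever $\kappa=o(n_q)$. By comparison, worst-case validity of $p_{\rm perm}$ requires $\kappa n_t=o(n_q)$. The proof is in Appendix F.

## 5 Conclusion

Reusing training labels in the three-stage FR test has a worst-case cost of order $\min(1,\rho)$ in Type I error. A nearest-neighbor classifier can make the test fail completely, while logistic regression is asymptotically safe. Replay is valid for all learners, at the computational cost of retraining.

Our constants depend on $d$, and our counterexample with a standard classifier is one-dimensional. We leave open the case of growing dimension and the behavior of particular learners such as neural networks.

## A Auxiliary lemmas

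Probabilities are under $H_0$ unless stated otherwise. The *pool* means the $n$ features. The constants $c,C>0$ may change between lines and have the dependence allowed in the theorem being proved.

Pairwise distances are almost surely distinct, so every MST is unique. We use the following standard facts.

- **(T1)** Two MST edges at a vertex make an angle of at least $60^\circ$. Hence degrees are at most some $\Delta=\Delta(d)\ge2$.
- **(T2)** Two points are joined by an MST edge exactly when no path connects them using only shorter steps. Hence an MST edge with both ends in a subset is an edge of that subset's MST.
- **(T3)** By (T1) and (T2), inserting a point creates at most $\Delta$ edges and deletes fewer. Hence $G_Q$ and $G_{Q'}$ differ in at most $2\Delta|Q\triangle Q'|$ edges.
- **(O)** Distinct multilinear monomials in the $x_i$ are orthogonal. A multilinear polynomial with no constant term and $k$ bounded coefficients therefore has mean zero and variance $O(k)$. We often apply this conditionally.

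For a tree $G$, let $r_G(k)$ be the least integer $r$ such that $P(R\le r)>\alpha$ when $k$ ones are placed uniformly on its vertices. Define the *margin*
$$M=R-r_G(N_1).$$
The permutation test rejects exactly when $M<0$.

**Lemma 1.** *Let $G$ be a fixed tree with $N\ge3$ vertices and degrees at most $\Delta$, with i.i.d. Bernoulli$(v)$ labels.*

*(a) We have $|r_G(k+1)-r_G(k)|\le\Delta$, $\;P(M<0)\le\alpha<P(M\le0)$, and $E|M|\le C\sqrt N$.*

*(b) Conditionally on the labels of any fixed set of at most $N/(3\Delta^2)$ vertices, $P(M=j)\le C(d,v)/\sqrt N$ for every integer $j$.*

*(c) For $s\ge2\Delta$, $\;P(M\le s)\ge\alpha+c\min(1,s/\sqrt N)$.*

*Proof.* (a) Adding a uniform new vertex to a uniform $k$-set gives a uniform $(k+1)$-set and changes $R$ by at most $\Delta$. This proves the first claim, so flipping one label changes $M$ by at most $2\Delta$. The second claim follows by conditioning on $N_1$.

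The Efron–Stein inequality gives $\operatorname{Var}M\le CN$. Since $P(M\le0)>\alpha$ and $P(M\ge0)\ge1-\alpha$, Chebyshev's inequality gives $|EM|\le C\sqrt N$. The third claim follows.

(b) The *neighborhood* of an edge consists of its ends and their neighbors. It has at most $2\Delta$ vertices, and each vertex lies in at most $\Delta^2$ edge neighborhoods. At least $N-1-N/3\ge N/3$ edges therefore have neighborhoods avoiding the conditioned set. Greedily select at least $N/(6\Delta^3)$ of them with disjoint neighborhoods, and orient each one.

Call a selected edge $(i,i')$ *active* if $Z_i\ne Z_{i'}$, all other neighbors of $i$ have label 0, and all other neighbors of $i'$ have label 1. These events are independent, each with probability at least $\min(u,v)^{2\Delta}$. By comparison with a binomial variable, the number $K$ of active edges satisfies $E[1/(K+1)]\le C/N$.

Condition on the set of active edges and on all labels except those at their ends. Then $N_1$ is fixed, and
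$$M=\text{constant}+\sum_{(i,i')\text{ active}}(D_i+D_{i'}-2)Z_i.$$
Here the $Z_i$ are independent fair bits, and the coefficients are positive because $N\ge3$. By Erdős (1945), such a sum has no atom larger than $2^{-K}\binom K{\lfloor K/2\rfloor}\le C/\sqrt{K+1}$. Taking expectations and using Jensen's inequality proves (b).

(c) We use the following consequence of Talagrand (1993, Theorem 1.1). Under the Bernoulli$(v)$ product measure, for any $A\subseteq\{0,1\}^N$, the points of $A$ with a Hamming neighbor outside $A$ have probability at least $c(v)P(A)(1-P(A))/\sqrt N$.

Apply this to $A=\{M>s\}$, and write $F(s)=P(M\le s)$. Then
$$F(s+2\Delta)-F(s)\ge cF(s)(1-F(s))/\sqrt N.$$
Start from $F(0)>\alpha$. Each step of length $2\Delta$ adds at least $c/\sqrt N$ until $F$ reaches $(1+\alpha)/2$. ∎

Now let $Q$ be the set actually queried, and write $B=B(Q)$. Keep $G_Q$ and the second-stage labels, but replace the training labels by independent copies $Z_i'$. Let $M'$ be the resulting margin. Given the pool, the seed and the original training labels, the modified labeling is i.i.d. on a fixed tree. Thus Lemma 1 applies to $M'$.

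Let $\mathcal G$ be the $\sigma$-field generated by the pool, the seed, both sets of training labels, and the labels of the neighbors of $T$ in $G_Q$. Put $c_0=1/(3\Delta^2(\Delta+1))$.

**Lemma 2.** *There is a $\mathcal G$-measurable variable $\mathcal E$ such that*
$$|M-M'-B|\le\mathcal E,\qquad E\mathcal E\le C\sqrt{n_t}.$$
*If $n_t\le c_0n_q$, then every interval $I$ with $\mathcal G$-measurable endpoints satisfies*
$$P(M'\in I\mid\mathcal G)\le C(|I|+1)/\sqrt{n_q}.\tag{5}$$

*Proof.* Let $B'$ be (3) evaluated at $x_i'=Z_i'-v$. By (2) and Lemma 1(a), we may take
$$\mathcal E=|B'|+2\Big|\sum_{ij\in G_Q,\ i\in T,\ j\in Q}(x_i-x_i')x_j\Big|+\Delta\Big|\sum_{i\in T}(x_i-x_i')\Big|.$$
Each term has second moment $O(n_t)$ by (O). For the first, condition on the pool, seed and original training labels. For the second, condition also on the copies.

The set $T$ and its neighbors contain at most $(\Delta+1)n_t$ vertices, so (5) follows from Lemma 1(b). ∎

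**Lemma 3.** *Fix the pool and suppose $V<\infty$. Let $\mathcal Q$ be the family of query sets produced by scores in $\mathcal F$.*

*(a) For $0<k\le n$, the family $\mathcal Q$ has a net of Hamming radius $k$ and size at most $\exp\{CV\log(en/k)\}$.*

*(b) For $1\le k\le n$,*
$$E\sup\big\{|B(Q)-B(Q')|:\ Q,Q'\in\mathcal Q,\ \min(n_t,|Q\triangle Q'|)\le k\big\}\le C\sqrt{Vk\log(en/k)}.$$

*Proof.* (a) The upper half of a query has the form
$$\{i:f(S_i)>a\}\cup\{i:f(S_i)\ge a,\ i>j\},$$
and the lower half is the complement of such a set. On a finite pool, $\{f\ge a\}$ agrees with some $\{f>a'\}$. By Sauer's lemma, $\mathcal Q$ has at most $[(eh/V)^{2V}(h+1)]^2$ traces on any $h\ge V$ indices. Its VC dimension $V'$ is therefore at most $CV$.

Haussler (1995) bounds every $k$-separated subfamily by $e(V'+1)(2en/k)^{V'}$. A maximal such subfamily is the required net.

(b) By (T2), every edge appearing in (3) belongs to the MST of $T$. Root that tree and write $i^-$ for the parent of $i$. Then
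$$B(Q)=\sum_{i\in T}x_i\big(a_i(Q)+b_i(Q)x_{i^-}\big),$$
with bounded coefficients and $b_i=0$ at the root.

Reveal the labels with parents before children. Azuma's inequality shows that $B$ has sub-Gaussian increments for the Euclidean distance between coefficient vectors. By (T1) and (T3), this distance is at most $C\sqrt{\min(n_t,|Q\triangle Q'|)}$.

Dudley's inequality bounds the expected modulus of continuity of a sub-Gaussian process by its entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.8). With (a), it gives the bound
$$C\int_0^{\sqrt k}\sqrt{V\log(en/r^2)}\,dr\le C\sqrt{Vk\log(en/k)}.\qquad∎$$

## B Proof of Theorem 1

On the line, the MST joins consecutive points. Order the training points from left to right. Let $g_k$ be the length of the gap between the $k$th and the $(k+1)$st, and let $I_k$ indicate that no queried point falls in this gap. All degrees but two equal 2, so
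$$B=-2\sum_{k<n_t}\zeta_k+O_P(\sqrt{n_t}),\qquad \zeta_k=I_kx_{(k)}x_{(k+1)}.\tag{6}$$

Let $\Omega_z=\{s\in[0,1]:f(s)=z\}$. The length $|\Omega_1|$ is a weighted average of the training labels, and its largest weight tends to zero in probability. Hence $|\Omega_1|\to v$ and $|\Omega_0|\to u$ in probability. Since $\min(u,v)(n-n_t)\ge m$, both sets contain at least $\lceil m/2\rceil$ non-training points with probability tending to one.

On that event, condition on the training sample and on the scores of all pool points. The queried features are then independent. Of these, $\lfloor m/2\rfloor$ are uniform on $\Omega_1$ and $\lceil m/2\rceil$ are uniform on $\Omega_0$. A set meeting $\Omega_z$ in length $\ell_z$ is missed with probability
$$(1-\ell_1/|\Omega_1|)^{\lfloor m/2\rfloor}(1-\ell_0/|\Omega_0|)^{\lceil m/2\rceil}.$$
Each half of a gap takes the score of its adjacent endpoint. Therefore
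$$P(I_k=1\mid\text{training sample})=\exp\Big\{-\frac{n_tg_k}{2}\big(\lambda_{Z_{(k)}}+\lambda_{Z_{(k+1)}}\big)\Big\}+o_P(1).$$
For $|k-l|\ge2$, the conditional probability that $I_k=I_l=1$ is the product of the two exponentials, plus $o_P(1)$.

The law of $(n_tg_k,n_tg_l)$ does not depend on $k\ne l$, so these approximations are uniform in the indices. This law converges to that of two independent standard exponential variables, and the gaps are independent of the labels.

For any function $h$, we have $E[x_ih(Z_i)]=uv(h(1)-h(0))$. Bounded convergence now gives, uniformly in $k$,
$$E\zeta_k\to u^2v^2\int_0^\infty\big(e^{-\lambda_1t/2}-e^{-\lambda_0t/2}\big)^2e^{-t}\,dt=u^2v^2\Lambda.$$
In the same way, $E\zeta_k\zeta_l\to(u^2v^2\Lambda)^2$ uniformly over $|k-l|\ge2$. Thus $n_t^{-1}\sum_k\zeta_k\to u^2v^2\Lambda$ in $L^2$. By (6), $B/n_q\to-2\tau u^2v^2\Lambda$ in probability. The limit is negative because $u\ne v$.

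By (2) and (O), $R-2N_0N_1/n_q=B+O_P(\sqrt{n_q})$. By Lemmas 1(a) and 2, also $M=B+O_P(\sqrt{n_q})$. Both claims follow. ∎

## C Proof of Theorem 2

Since $\kappa\ge1$, the claim is trivial if $n_t>c_0n_q$. Assume otherwise.

We always have $|B|\le Cn_t$. If $V<\infty$, fix $Q_0\in\mathcal Q$ depending only on the pool. Then $E|B(Q_0)|\le C\sqrt{n_t}$ by (O). Lemma 3(b) with $k=n_t$ gives $E|B|\le C\sqrt{Vn_t\log(en/n_t)}$. Combining the two bounds,
$$E|B|\le C\sqrt{\kappa n_t}.$$

If exactly one of $M$ and $M'$ is negative, then $|M'|\le|B|+\mathcal E$. The right side is $\mathcal G$-measurable, so (5) yields
$$|P(M<0)-P(M'<0)|\le\frac{C(E|B|+E\mathcal E+1)}{\sqrt{n_q}}\le C\rho.$$
Finally, Lemma 1(a,b) gives $\alpha-C/\sqrt{n_q}\le P(M'<0)\le\alpha$. ∎

## D Proof of Theorem 3

We construct a learner of dimension at most $V$ and a number $\gamma$ such that
$$\gamma\ge c\sqrt{\kappa n_t},\qquad E|B+\gamma|\le C\sqrt{n_t}.\tag{7}$$
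We then deduce the theorem from (7). Since $n_t\ge\kappa_0$, we may assume that $n_t$ is large.

**A local configuration.** Put $\delta=1/(10\sqrt d)$, and let $e_1,\dots,e_d$ be the coordinate vectors. A *site* with center $o$ is the ball of radius $20d$ about $o$. It contains the following balls of radius $\delta$:

- the *core*, centered at $o$;
- $2d$ *inner* balls, centered at the points $o\pm e_j$;
- $2d$ *outer* balls, centered at the points $o\pm5\sqrt d\,e_j$.

**Lemma 4.** *Suppose a finite set with distinct pairwise distances has one point in each inner and outer ball, any number in the core, and no others in the site. Its MST edges with an inner endpoint consist of:*

*(i) edges between inner and outer points, determined by these $4d$ points alone;*

*(ii) the MST of the inner points if the core is empty, and otherwise exactly one edge from each inner point to the core.*

*Proof.* Take $o=0$. If $|y|\ge r\sqrt d$, choose $e\in\{\pm e_j\}$ with $\langle y,e\rangle\ge|y|/\sqrt d$. Then $|y-re|^2\le|y|^2-r|y|/\sqrt d$, so
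$$|y-re|\le|y|-\frac r{2\sqrt d}.$$
With $r=5\sqrt d$, this shows that every point outside the site is closer to some outer point than to any inner or core point. With $r=1$, it shows that every outer point is closer to some inner point than to any core point.

Call a subset *isolated* if its diameter is smaller than its distance to the remaining points. Kruskal's algorithm builds the MST of an isolated subset before adding any edge that leaves it. After that, an outside point can be joined only to its nearest point in the subset.

The points in the site are isolated. Their diameter is at most $10\sqrt d+2\delta$, and their distance to the rest is at least $20d-5\sqrt d-\delta$. No edge leaving the site has an inner endpoint, so we need only consider the MST of the site.

Within the site, the inner and core points together are isolated. Their diameter is at most $2+2\delta$, and their distance to the outer points is at least $4-2\delta$. Contract them to one vertex. The shortest edge from each outer point to this vertex ends at an inner point and does not depend on the core. This proves (i), and also (ii) when the core is empty.

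Distances within the core are at most $2\delta$. Core-to-inner distances lie in $[1-2\delta,1+2\delta]$. Distances between inner points are at least $\sqrt2-2\delta>1+2\delta$. So Kruskal's algorithm first connects a nonempty core, then attaches each inner point to it by one edge. ∎

**Placing the sites.** Choose a cube $\mathcal C$ of probability at most $1/4$ on which the density is bounded above and away from zero. Scale the sites by a sufficiently small constant times $n_t^{-1/d}$. Then $\mathcal C$ contains $n_t$ disjoint sites, each of probability at most $1/(2n_t)$. Each of their small balls has probability at least $c_1/n_t$, for a constant $0<c_1\le1/8$.

Call a site *good* if each inner and outer ball contains exactly one training point and the site contains no others. For $n_t\ge8d$, this has probability at least
$$n_t(n_t-1)\cdots(n_t-4d+1)\Big(\frac{c_1}{n_t}\Big)^{4d}\Big(1-\frac1{2n_t}\Big)^{n_t}\ge c.$$

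For a good site $k$, let $G_k$ be the MST of its inner points, with degrees $D_i^k$. Set
$$\eta_k=(u-v)\sum_{i\text{ inner}}(1-D_i^k)x_i+2\sum_{ij\in G_k}x_ix_j.$$
For other sites, set $\eta_k=0$. By Lemma 4, occupying the core of a good site changes the terms of (3) that contain only its inner labels by exactly $\eta_k$.

Given the training features, the $\eta_k$ are independent, centered and bounded. At good sites their variance is at least $4u^2v^2$.

**The learner.** Put
$$\ell=\lfloor\log_2(n/n_t)\rfloor\ge2,\qquad J=\min\{n_t,(V-1)\ell\}\ge\kappa/4.$$
Form $J$ disjoint *groups* of $b=\lfloor n_t/J\rfloor$ sites each. Arrange the groups in at most $V-1$ *blocks*, each with at most $\ell$ groups. In every core, fix $2^\ell$ disjoint *pieces* of probability $c_1/n$ each, indexed by $\{0,1\}^\ell$. This is possible because $2^\ell\le n/n_t$.

For $\xi\in\{0,1\}^J$, define a set $A_\xi$ as follows. For each group $j$ with $\xi_j=1$, it contains one piece from every core of that group. The index of this piece is the restriction of $\xi$ to the block containing $j$, padded with zeros if necessary.

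Split the complement of $\mathcal C$ into sets $\Omega_+$ and $\Omega_-$, each of probability at least $3/8$. Define
$$f_\xi=\begin{cases}1&\text{on }A_\xi,\\ 2/3&\text{on }\Omega_+,\\ 1/3&\text{on }\mathcal C\setminus A_\xi,\\ 0&\text{on }\Omega_-.\end{cases}$$
The learner computes $Y_j=\sum_{k\in\text{group }j}\eta_k$, sets $\xi_j=\mathbf 1\{Y_j<0\}$, and outputs $f_\xi$. It uses only the training sample.

**Its dimension.** Suppose the level sets shatter a finite set $X$. Choose $s^*\in X$ maximizing $f_0$, the score with $\xi=0$. A level set of $f_\xi$ that omits $s^*$ meets $X$ in $A_\xi\cap X$ or in the empty set. Since $A_0=\emptyset$, the sets $A_\xi$ shatter $X\setminus\{s^*\}$.

Suppose two points from the same block lie in $A_\xi$. Any $A_{\xi'}$ containing one of them has $\xi'=\xi$ on that block, so it contains the other. Hence $X\setminus\{s^*\}$ has at most one point per block, and $|X|\le V$.

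**The queried points.** Consider the event that both of the following hold:

- each of $\Omega_\pm$ contains at least $\lceil m/2\rceil$ non-training points;
- $A_\xi$ contains at most $\lfloor m/2\rfloor$ non-training points.

The size assumptions give $\lceil m/2\rceil\le(n-n_t)/4$ and $\lfloor m/2\rfloor\ge n_t/3$. Given the training sample, the counts in $\Omega_\pm$ are binomial with means at least $3(n-n_t)/8$. The count in $A_\xi$ is binomial with mean at most $n_t/8$. By Chebyshev's inequality, the event fails with probability at most $C/n_t$. When it holds, the second-stage points in $\mathcal C$ are exactly the non-training points in $A_\xi$.

**Proof of (7).** Write $B=B_{\rm in}+B_{\rm out}$, where $B_{\rm in}$ collects the monomials containing only inner labels of good sites. The pool and these labels determine $Q$. Conditioning on them and applying (O) gives $E|B_{\rm out}|\le C\sqrt{n_t}$.

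Let $I_k$ indicate that a non-training point lies both in $A_\xi$ and in core $k$. On the event above, Lemma 4 gives
$$B_{\rm in}=\sum_k\beta_k+\sum_kI_k\eta_k.\tag{8}$$
Here $\beta_k$ is the contribution of good site $k$ with an empty core, and $\beta_k=0$ at other sites. Its coefficients depend only on the training features, so $E|\sum_k\beta_k|\le C\sqrt{n_t}$ by (O). Both sides of (8) are always $O(n_t)$, so failure of the event contributes $O(1)$ in expectation.

Each selected piece is occupied with probability $q_*=1-(1-c_1/n)^{n-n_t}\ge c$. Therefore
$$E\Big[\sum_kI_k\eta_k\ \Big|\ \text{training sample}\Big]=q_*\sum_j\min(Y_j,0).\tag{9}$$

Resampling one non-training feature changes $\sum_kI_k\eta_k$ by at most $C$, and only if its old or new position lies in $A_\xi$. This has probability at most $2c_1n_t/n$. By Efron–Stein, the conditional variance is at most $Cn_t$.

Resampling one training pair changes at most two of the $\eta_k$. So the right side of (9) also has variance at most $Cn_t$. We conclude that $E|B+\gamma|\le C\sqrt{n_t}$, where
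$$\gamma=-q_*\sum_jE\min(Y_j,0)=\frac{q_*}2\sum_jE|Y_j|.$$

The conditional independence of the $\eta_k$ and the lower bound on the probability of a good site give $EY_j^2\ge cb$ and $EY_j^4\le Cb^2$. By Hölder's inequality,
$$E|Y_j|\ge\frac{(EY_j^2)^{3/2}}{(EY_j^4)^{1/2}}\ge c\sqrt b.$$
Thus $\gamma\ge cJ\sqrt b\ge c\sqrt{\kappa n_t}$, which proves (7).

**From the shift to the Type I error.** Put $\mathcal E'=\mathcal E+|B+\gamma|$. This variable is $\mathcal G$-measurable, and
$$M\le M'-\gamma+\mathcal E',\qquad E\mathcal E'\le C\sqrt{n_t}.$$
Markov's inequality gives
$$P(M<0)\ge P(M'\le\gamma/2)-C/\sqrt\kappa.\tag{10}$$
Since $E|M'|\le C\sqrt{n_q}$ and $\rho\le\sqrt\kappa$, this is at least $1-C/\rho$.

For the other bound, take $\kappa_0$ large enough that $\gamma\ge4\Delta$. If $n_t>c_0n_q$, then $\min(1,\rho)\ge\sqrt{c_0}$. In this case (10) and Lemma 1(c) give
$$P(M<0)\ge\alpha+(c-C/\sqrt\kappa)\min(1,\rho).\tag{11}$$
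They also give (11) whenever $\rho\ge1$.

In the remaining case, $n_t\le c_0n_q$ and $\rho<1$. Lemma 1(c) and (5) give
$$P(M<0)\ge P(M'\le\gamma)-P(\gamma-\mathcal E'\le M'\le\gamma)\ge\alpha+c\rho-C\sqrt{n_t/n_q}.$$
This is (11) again. Increasing $\kappa_0$ completes the proof. ∎

## E Proof of Theorem 4

For a query set $Q$, define
$$U(Q)=(u-v)\sum_{i\in T\cup Q}(D_i-2)x_i-2\sum_{ij\in G_Q}x_ix_j,$$
$$\sigma^2(Q)=uv(u-v)^2\sum_{i\in T\cup Q}(D_i-2)^2+4u^2v^2(n_q-1).$$
We have $\sigma^2(Q)\asymp n$. For a fixed pool and a fixed $Q$, it is the variance of $U(Q)$.

We use the permutation central limit theorem (Bloemena, 1964, Theorem 4.1.2; Friedman and Rafsky, 1979, Section 4). For any sequence of bounded-degree trees with $N_1/n_q\to v$, the standardized permutation law of $R$ tends to $\mathcal N(0,1)$. Its mean is $2N_0N_1/n_q$, and the FR variance formula equals $\sigma^2(Q)+o(n)$.

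By (2), the observed count satisfies
$$R-\frac{2N_0N_1}{n_q}=U(Q)-2uv+\frac2{n_q}\Big(\sum_{i\in T\cup Q}x_i\Big)^2=U(Q)+O_P(1).$$
It therefore suffices to show that $U(Q)/\sigma(Q)\Rightarrow\mathcal N(0,1)$ for the actual query.

For a unit vector $w$, let $Q_w$ be the query obtained by ranking the points by $\langle w,S_i\rangle$. It depends only on the pool. With probability tending to one, $\hat\beta\ne0$ and the actual query is $Q_{\hat w}$, where $\hat w=\hat\beta/|\hat\beta|$.

**Step 1: degrees average to two.** Fix $w$. We claim that for every $p$-integrable function $g$, the degrees in $G_{Q_w}$ satisfy
$$\sum_{i\in T}(D_i-2)g(S_i)=o_P(n).\tag{12}$$

Let $\Omega$ be the union of an upper and a lower half-space with normal $w$, each of probability $(\tau_2-\tau_1)/(2(1-\tau_1))$. Put $Q^\circ=\{i\notin T:S_i\in\Omega\}$. The upper parts of $Q_w$ and $Q^\circ$ are nested and their sizes differ by $o_P(n)$. The same holds for the lower parts, so $|Q_w\triangle Q^\circ|=o_P(n)$.

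Degrees are bounded, so by approximation in $L^1(p)$ we may take $g$ to be the indicator of a bounded box lying inside or outside $\Omega$. By (T3), we may then replace $Q_w$ by $Q^\circ$.

Let $A$ be the set of vertices in the box, and let $\chi$ be the number of edges leaving $A$. A forest has no more edges than vertices, so $\sum_{i\in A}(D_i-2)\le\chi$. The same bound holds for the complement of $A$, and the two sums add to $-2$. Hence
$$\Big|\sum_{i\in A}(D_i-2)\Big|\le\chi+2.\tag{13}$$

To bound $\chi$, fix $h,r>0$. Every edge leaving the box is of at least one of three kinds:

1. it has an end within $h$ of the boundary of the box;
2. it has an end of norm greater than $r$;
3. it is longer than $h$ and has both ends in the ball of radius $r$.

Edges of the first two kinds number at most $\Delta$ times the number of pool points in a set of arbitrarily small probability. By (T2), edges of the third kind belong to the MST of the vertices in the ball. By Kruskal's algorithm, they are fewer than the cells in any partition of the ball into sets of diameter at most $h$. Thus $\chi=o_P(n)$.

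If the box lies outside $\Omega$, all its vertices are training points, and (13) proves (12). If it lies inside $\Omega$, all its pool points are vertices. Condition on the points outside the box and on the unordered positions inside it. The geometric tree is then fixed, and the training points occupy a uniform subset of the inside positions of a given size. Their sum of $D_i-2$ has conditional variance $O(n)$ and conditional mean at most $\chi+2$ in absolute value. This proves (12).

**Step 2: a fixed direction.** Given the pool,
$$\operatorname{Cov}\Big(\frac{U(Q_w)}{\sigma(Q_w)},L\Big)=\frac{uv(u-v)}{\sigma(Q_w)\sqrt{n_t}}\sum_{i\in T}(D_i-2)(S_i-\mu).$$
This is $o_P(1)$ by (12). The conditional covariance of $L$ tends to $uv\operatorname{Cov}S$, which is nonsingular because $S$ has a density.

Any fixed linear combination of $U(Q_w)/\sigma(Q_w)$ and the coordinates of $L$ is a sum of centered vertex and edge terms. Their dependency graph has bounded degree. The sums of their third and fourth absolute conditional moments tend to zero in probability, since $\max_i|S_i|=o_P(\sqrt n)$ and $\sum_i|S_i|^2=O_P(n)$.

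A sum with these properties and a positive limiting variance is asymptotically normal (Ross, 2011, Section 3.2). By the Cramér–Wold device and (4), $U(Q_w)/\sigma(Q_w)$ is asymptotically standard normal and asymptotically independent of $\hat w$.

**Step 3: nearby directions give nearby queries.** We claim that for each $\varepsilon\in(0,1)$ there is $h>0$ such that, with probability tending to one,
$$\sup_{|w-w'|\le h}|Q_w\triangle Q_{w'}|\le\varepsilon n.\tag{14}$$

Let $A_w$ be the upper half of $Q_w$, and fix $r>0$. The sets $A_w\setminus A_{w'}$ and $A_{w'}\setminus A_w$ have equal size. If every point of the second has norm greater than $r$, this size is at most $\#\{i:|S_i|>r\}$.

Otherwise, take $j$ in the second set with $|S_j|\le r$. Every $i$ in the first set satisfies
$$\langle w,S_i-S_j\rangle\ge0\ge\langle w',S_i-S_j\rangle.$$
If also $|S_i|\le r$, then $0\le\langle w,S_i-S_j\rangle\le2rh$. These points lie in the intersection of the ball of radius $r$ with a slab of width $2rh$.

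Such intersections form a VC class, and their probabilities tend to zero uniformly as $h\to0$. Choose $r$ large and then $h$ small, and apply the uniform law of large numbers. The lower halves are handled in the same way. This proves (14).

**Step 4: the fitted direction.** Partition the unit sphere into finitely many sets of diameter at most $h$, each a continuity set for the limit law of $\hat w$. Choose a representative in each, and let $\tilde w$ represent the set containing $\hat w$. Summing the joint limits of Step 2 over the partition gives
$$U(Q_{\tilde w})/\sigma(Q_{\tilde w})\Rightarrow\mathcal N(0,1).$$

Fix a pool satisfying (14). The part of $U(Q_{\hat w})-U(Q_{\tilde w})$ containing only training labels is $B(Q_{\hat w})-B(Q_{\tilde w})$. By Lemma 3(b) with $V=d+1$, its expected absolute value is at most $C\sqrt{\varepsilon\log(e/\varepsilon)\,n}$.

Given also the training labels and seed, the rest is a polynomial in the other labels with no constant term. By (T3), it has $O(\varepsilon n)$ bounded coefficients, so its variance is $O(\varepsilon n)$. Also by (T3), $|\sigma^2(Q_{\hat w})-\sigma^2(Q_{\tilde w})|\le C\varepsilon n$.

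Letting $n\to\infty$ and then $\varepsilon\to0$ gives $U(Q_{\hat w})/\sigma(Q_{\hat w})\Rightarrow\mathcal N(0,1)$. ∎

## F Proof of Theorem 5

(a) Condition on the pool and the seed, which fixes the function $\Psi$. Each query asks for a previously unseen label, at an index determined by earlier answers. Under $H_0$, the answers $\mathbf y$ are therefore i.i.d. Bernoulli$(v)$.

Given its sum, $\mathbf y$ is uniform over its rearrangements. Thus $p_{\rm rep}$ is the conditional distribution function of $\Psi(\mathbf y)$ evaluated at its observed value. It follows that $P(p_{\rm rep}\le\alpha)\le\alpha$.

(b) Fix the observed data and the seed. Give the whole pool artificial i.i.d. labels with mean $N_1/n_q$, and run Algorithm 1. As in (a), its answer sequence $y^*$ is i.i.d. The value $N_1$ is a mode of $\sum_ky_k^*$, so it has probability at least $1/(n_q+1)$. Therefore
$$p_{\rm rep}=P\Big(\Psi(y^*)\le R\ \Big|\ \sum_ky_k^*=N_1\Big)\le(n_q+1)\,P\big(\Psi(y^*)\le R\big).\tag{15}$$

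At most $2^{n_t}$ query sets can arise. Combining this with Lemma 3(a) and $n_t\le n_q$, the possible query sets have a net of Hamming radius $\varepsilon n_q/(8\Delta)$ and size at most $e^{C(d,\varepsilon)\kappa}$.

For a fixed $Q$ in the net, let $R_Q^*$ be the artificial cut-edge count on $G_Q$. Its mean is
$$ER_Q^*=\frac{2N_0N_1(n_q-1)}{n_q^2}\ge\frac{2N_0N_1}{n_q}-\frac12.$$
By (T3), some $R_Q^*$ in the net is within $\varepsilon n_q/4$ of $\Psi(y^*)$. Since $\varepsilon n_q\ge2$, the event $\Psi(y^*)\le R$ implies that $R_Q^*\le ER_Q^*-\varepsilon n_q/2$ for some $Q$ in the net.

Each $R_Q^*$ depends on $n_q$ independent labels, and changing one moves it by at most $\Delta$. McDiarmid's inequality bounds the probability of each such deviation by $\exp(-\varepsilon^2n_q/(2\Delta^2))$. A union bound over the net, inserted in (15), completes the proof. ∎
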